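# Minimax prediction after sufficient dimension reduction in the normal inverse regression model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric regression on $d$ sufficient predictors is usually expected to trade a curse of dimensionality in the number $p$ of predictors for a curse in $d$. We show that in the normal inverse regression model the second curse is avoidable, even when the mean of $X$ given $Y$ is a nonparametric curve and the covariance matrix is unknown. Suppose that the response is bounded and continuously distributed, and that the curve is Hölder of order $s>1/4$ on the scale $1/V$ of the response quantiles. Then the minimax excess prediction risk has exact order $\min\{1,\min(d,V)(p+V)/n\}$. If the true reduction is known, the order is $\min\{1,dV/n\}$. There are no logarithmic factors and no eigenvalue conditions. The optimal estimator is a kernel regression on slice averages whose bandwidth does not tend to zero. The exponent $1/4$ is sharp: if $s<1/(2k)$, the risk is at least of order $\binom dk/n$ for large $n$. For fixed $p$ and $s>1/4$ we also obtain confidence intervals of length $O_P(n^{-1/2})$ for the regression function at a point, whatever the value of $d$.

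## 1 Introduction

The best predictor of a response $Y\in\mathbb R$ from $X\in\mathbb R^p$ under squared loss is $\eta(X)=\mathbb E(Y\mid X)$. Estimating $\eta$ without a model is hopeless when $p$ is large. Sufficient dimension reduction (SDR) looks for a matrix $\beta_0\in\mathbb R^{d\times p}$ such that $Y$ depends on $X$ only through $\beta_0X$, so that the regression can be carried out in dimension $d$.

One line of work estimates $\beta_0$ from moments of $X$ given $Y$, starting with sliced inverse regression (SIR; Li, 1991). Minimax rates for the subspace are given by Lin et al. (2021) and Huang et al. (2023), and they deteriorate with the smallest nonzero eigenvalue of the SIR matrix. Another line derives the reduction from a model for $X$ given $Y$. Its basic case is the normal model with constant covariance of Cook (2007) and Cook and Forzani (2008), studied in high dimension by Cook et al. (2012).

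For prediction after the reduction there are two kinds of results. If $\mathbb E(X\mid Y)$ follows a known finite basis, the predictor of Adragni and Cook (2009) is asymptotically normal for fixed $p$ (Forzani et al., 2019). Without such a basis one smooths in $\mathbb R^d$ and gets a $d$-dimensional nonparametric rate (Klock et al., 2021). In particular, Forzani, Rodriguez and Sued (2023) give the same normal limit, at rate $\sqrt{nh^d}$ with $h\to0$, for the kernel estimators based on the true reduction and on a $\sqrt n$-consistent estimate of it. They contrast this with parametric inference, where estimating the reduction matters (Kim et al., 2020).

That comparison is between two versions of one estimator. It does not say how well one can predict, how much a reduction helps, or when the *best* predictor suffers from not knowing it. The goal of this work is to answer these three questions in the normal inverse regression model with a nonparametric mean curve. Under the assumptions of Section 3.1, which include a bounded response and Hölder order above $1/4$, the minimax risks have the following orders, each truncated at 1. Here $a\wedge b=\min(a,b)$, and $V$ bounds the number of pieces of unit Mahalanobis diameter into which the curve must be cut.

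| Information available | Minimax risk |
|---|---|
| No reduction assumed | $pV/n$ |
| An unknown reduction of dimension $d$ exists | $(d\wedge V)(p+V)/n$ |
| The true reduction is known | $dV/n$ |

All three rates are parametric, and $d$ never enters an exponent. This does not follow from the smoothness of normal mixtures. For general sub-Gaussian mixing laws in $\mathbb R^d$ the squared Hellinger risk is at least of order $(\log n)^d/n$ (Kim and Guntuboyina, 2022; see also Saha and Guntuboyina, 2020). Risk linear in the dimension is known for a bounded number of components (Doss et al., 2023). What we exploit is that the response orders the components along a curve. Wu and Maggioni (2024) also use slices of the response to follow a curve, in a forward model where the rate is a one-dimensional nonparametric one.

Several ingredients are classical. Prediction by Bayes' rule from an inverse fit is due to Adragni and Cook (2009). Unbiased estimation of a normal density goes back to Kolmogorov (1950) and Ghurye and Olkin (1969). Differences of neighbours and very small slices appear in Rice (1984) and Hsing and Carroll (1992), and Cook and Zhang (2014) combine several slicings. The exponent $1/4$ is familiar from the estimation of smooth functionals (Ibragimov et al., 1986; Bickel and Ritov, 1988). One of our lower bounds uses priors with matching moments, as in Lepski et al. (1999).

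Section 2 defines the estimator and Section 3 states the main results. Section 4 gives separate guarantees for the reduction and for the kernel step. Section 5 contains two examples. All proofs are in the Appendix.

## 2 Estimating the regression function from slice averages

Let $Y$ have a continuous distribution function $F$, so that $U=F(Y)$ is uniform. We consider the model

$$X=\nu(U)+\Delta^{1/2}\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_p)\ \text{ independent of }Y,\tag{1}$$

where $F$, the curve $\nu$ and the positive definite matrix $\Delta$ are unknown. Write $\phi_\Delta$ for the $\mathcal N(0,\Delta)$ density, $\phi=\phi_I$, and $\|v\|_\Delta=\|\Delta^{-1/2}v\|$. By Bayes' rule,

$$\eta(x)=\frac{\mathbb E\{Y\phi_\Delta(x-\nu(U))\}}{\mathbb E\{\phi_\Delta(x-\nu(U))\}}.\tag{2}$$

A *true reduction* is a matrix $\beta_0\in\mathbb R^{d\times p}$ of rank $d$ whose row space contains all the vectors $\Delta^{-1}\{\nu(u)-\nu(u')\}$. For such a matrix, $\eta(x)$ depends only on $\beta_0x$.

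Formula (2) looks like a kernel estimator at the unobserved points $\nu(U_i)$. If $\bar X$ is the average of $m\ge2$ independent $\mathcal N(v,\Delta)$ vectors, then

$$\mathbb E\,\phi_{(1-1/m)\Delta}(x-\bar X)=\phi_\Delta(x-v).\tag{3}$$

This suggests averaging observations with neighbouring responses and smoothing the averages with a fixed bandwidth.

The estimator takes as inputs $d$ and a power of two $V$. From $n$ independent observations, form three disjoint subsamples of size $N$, the largest power of two not exceeding $n/3$. Sort each of them by the response. A *slice* is a block of consecutive observations in this order.

**Step 1.** From the first subsample compute

$$\widehat\Delta=\frac1N\sum_{i=1}^{N/2}(X_{(2i)}-X_{(2i-1)})(X_{(2i)}-X_{(2i-1)})^T .$$

**Step 2.** Let $\widehat M_\ell$ be the covariance matrix of the slice means when the second subsample is cut into $V2^\ell$ equal slices. Put

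$$\widehat M=\sum_{\ell=0}^{\log_2(N/V)}w_\ell\widehat M_\ell,\qquad w_\ell=\frac{2^{-\ell/2}}{\ell+1}.$$

The rows of $\widehat\beta$ are $q=d$ leading eigenvectors of $\widehat M$ relative to $\widehat\Delta$, normalized by $\widehat\beta\widehat\Delta\widehat\beta^T=I_d$. The *unreduced* estimator skips this step and takes $q=p$ and $\widehat\beta=\widehat\Delta^{-1/2}$.

**Step 3.** Let $m$ be the power of two with $2q\le m<4q$. Cut the third subsample into $K=N/m$ slices of size $m$, with averages $(\bar X_k,\bar Y_k)$. Define

$$\widehat\eta(x)=\frac{\sum_{k=1}^K\bar Y_k\,\phi\{\widehat\beta(x-\bar X_k)/h\}}{\sum_{k=1}^K\phi\{\widehat\beta(x-\bar X_k)/h\}},\qquad h^2=1-\frac1m.\tag{4}$$

If a step cannot be carried out, set $\widehat\eta=1/2$. The slices in Step 3 are too small for their means to be accurate. Their errors average out in (4) because of (3).

## 3 Assumptions and main results

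### 3.1 Minimax prediction risk

For $1\le d\le p$, $V\ge1$ and $0<s\le1$, let $\mathcal M(p,d,V,s)$ be the set of distributions satisfying the following conditions.

- **A.1** $Y$ takes values in $[0,1]$ and has a continuous distribution function.
- **A.2** Model (1) holds.
- **A.3** The differences $\nu(u)-\nu(u')$ span a space of dimension at most $d$.
- **A.4** $\|\nu(u)-\nu(u')\|_\Delta\le(V|u-u'|)^s$ whenever $|u-u'|\le1/V$.

For $s=1$, A.4 says that the curve has speed at most $V$. The curve may stop, fold or cross itself, and no lower bound on the signal is imposed. The class grows with $V$ and shrinks with $s$. When $V$ is not a power of two, we round it up before computing (4).

The risk of an estimator is $\mathbb E\int(\widehat\eta-\eta)^2dP_X$, which is its prediction error minus that of $\eta$. Let $\mathcal R_n$ be the minimax risk over $\mathcal M(p,d,V,s)$. Let $\mathcal R_n^0$ be the minimax risk when a true reduction is supplied with the data.

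**Theorem 1.** *Let $1/4<s\le1$. There are $c>0$ and $C<\infty$, depending only on $s$, such that for all $n$, $p$, $d$ and $V$,*

$$c\min\Big\{1,\frac{(d\wedge V)(p+V)}n\Big\}\le\mathcal R_n\le C\min\Big\{1,\frac{(d\wedge V)(p+V)}n\Big\},\tag{5}$$

$$c\min\Big\{1,\frac{dV}n\Big\}\le\mathcal R^0_n\le C\min\Big\{1,\frac{dV}n\Big\}.\tag{6}$$

*The upper bound in (5) is attained by (4), with Step 2 if $d<V$ and unreduced otherwise. The unreduced estimator has risk at most $CpV/n$ for every $d$, and this also holds for $s=1/4$.*

Suppose that $pV\le n$. Theorem 1 then has two consequences.

1. Knowing that a reduction of dimension $d$ exists divides the minimax risk by a factor of order $\max\{1,(p\wedge V)/d\}$. Thus reduction improves the rate only when both $p$ and $V$ are much larger than $d$.
2. The ratio $\mathcal R_n/\mathcal R_n^0$ is of order $1+p/\max(d,V)$. Thus, up to constants, estimating the reduction costs nothing if and only if $p=O(\max(d,V))$.

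The second statement makes precise, for optimal procedures, the idea that a hard second stage hides the error of the first. The inputs $d$ and $V$ need not be known.

**Corollary 2.** *There is an estimator, depending on none of $d$, $V$ and $s$, that attains the upper bound in (5) for all $d$, all $V$ and all $s>1/4$.*

### 3.2 Rough curves

Below the exponent $1/4$ the risk is no longer linear in the dimension, even if the true reduction is known.

**Theorem 3.** *Let $k\ge2$ be an integer and $0<s<1/(2k)$. There is $c_k>0$, depending only on $k$, such that for all fixed $p\ge d\ge k$ and $V\ge1$,*

$$\liminf_{n\to\infty}n\mathcal R_n^0\ge c_k\binom dk .$$

Taking $k=2$ shows that (5) and (6) fail for every $s<1/4$. Letting $k$ grow shows that no fixed power of $d$ works for all $s>0$. We do not claim matching upper bounds in this range.

### 3.3 Asymptotic normality and confidence intervals

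Now let the distribution and a point $x_0$ be fixed. We can drop A.3 and allow the response and the curve to be unbounded.

- **B.1** Model (1) holds, $F$ is continuous, and $Y$ has finite moments of all orders.
- **B.2** There are $s\in(1/4,1/2]$ and a nondecreasing function $T$ such that $\|\nu(u)-\nu(u')\|_\Delta\le t^s+t$, where $t=|T(u)-T(u')|$. Moreover, $T(U)$ has finite moments of all orders.

Condition A.4 with $s>1/4$ implies B.2, with $T(u)=2Vu$.

No sample splitting is needed here. Let $m\to\infty$ with $m\le\log n$. Discard the last few observations so that $n=Km$, sort the rest, and cut them into $K$ slices. Let $\widetilde\Delta$ be the pooled within-slice covariance matrix, with divisor $n-K$. Let $\widetilde\eta$ be given by (4) with $\widehat\beta=\widetilde\Delta^{-1/2}$. Define

$$z=\Delta^{-1/2}\{x_0-\nu(U)\},\qquad w=\frac{\{Y-\eta(x_0)\}\phi(z)}{\mathbb E\phi(z)},$$

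$$\sigma^2=\mathbb E\{w^2(1+\|z\|^2)\}+\tfrac12\|\mathbb E(wzz^T)\|_F^2 .\tag{7}$$

Let $\widetilde\sigma^2$ be obtained by replacing $(\nu(U),Y,\Delta,\eta(x_0))$ with $(\bar X_k,\bar Y_k,\widetilde\Delta,\widetilde\eta(x_0))$, and expectations with averages over $k$.

**Theorem 4.** *Under B.1 and B.2,*

$$\sqrt n\{\widetilde\eta(x_0)-\eta(x_0)\}\xrightarrow{D}\mathcal N(0,\sigma^2),\qquad\widetilde\sigma^2\xrightarrow{P}\sigma^2>0 .$$

*Hence $\widetilde\eta(x_0)\pm z_{1-\alpha/2}\,\widetilde\sigma/\sqrt n$ has asymptotic coverage $1-\alpha$.*

The interval requires no basis for $\nu$, no choice of $d$ and no undersmoothing of a bandwidth.

## 4 The estimated reduction

The upper bounds follow from two results. The first says that Step 2 loses little predictive information. It needs no eigenvalue gap, and the rows of $\widehat\beta$ need not be close to those of a true reduction. In both statements $V$ is a power of two.

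**Proposition 5.** *Assume A.1–A.4 with $s>1/4$, and $2(p+V)\le N$. Let $\xi_\beta(\beta X)=\mathbb E(Y\mid\beta X)$ for a fixed matrix $\beta$. For $\widehat\beta$ from Step 2,*

$$\mathbb E\int\{\eta(x)-\xi_{\widehat\beta}(\widehat\beta x)\}^2dP_X(x)\le C\,\frac{d(p+V)}N,$$

*where $C$ depends only on $s$.*

The second controls Step 3 when the predictors are only approximately standardized. For matrices, $\|\cdot\|$ is the operator norm.

**Proposition 6.** *Let $(W,Y)\in\mathbb R^{q+1}$ satisfy A.1, A.2 and A.4 with $s\ge1/4$ and error covariance $\Gamma$. Suppose that $\rho=\|\Gamma-I\|\le1/8$ and $4qV\le N$. Then Step 3, applied to $N$ copies of $(W,Y)$ with $\widehat\beta=I_q$, has risk at most*

$$C\{qV/N+(q\wedge V)\rho^2\},$$

*where $C$ is an absolute constant.*

## 5 Examples

### 5.1 A model with no reduction

Let $Y=U$ and $\Delta=I_p$, and let $\nu(u)$ have coordinates $j^{-2}\cos(\pi ju)$ for $1\le j\le p$. The differences of the curve span $\mathbb R^p$, so no proper linear reduction exists and the usual kernel estimator must work in dimension $p$. The speed of the curve is below 5 for every $p$. By Theorem 1, the unreduced estimator has risk at most $Cp/n$, the rate of a linear regression.

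### 5.2 A model with one sufficient predictor

In Model 2 of Forzani, Rodriguez and Sued (2023), $Y$ is normal, $d=1$, and $\mathbb E(X\mid Y=y)$ is Lipschitz in $y$. Conditions B.1 and B.2 hold with $T$ a multiple of $F^{-1}$. Theorem 4 gives intervals of order $n^{-1/2}$ without using the form of the curve. Their intervals, which do not rely on normality, have order $(nh)^{-1/2}$ with $h\to0$.

Formula (7) also shows what the true reduction is worth at $x_0$. Write $z=z_1+z_0$, where $z_1$ lies in the span of the vectors $\Delta^{-1/2}\{\nu(u)-\nu(u')\}$ and $z_0$ is orthogonal to it. Then $z_0$ is not random and $\mathbb Ew=0$, so

$$\sigma^2=\sigma_0^2+\|z_0\|^2\{\mathbb Ew^2+\|\mathbb E(wz_1)\|^2\}.$$

Here $\sigma_0^2$ is the variance in Theorem 4 when $X$ is replaced by the minimal true reduction. Knowing the reduction improves the constant and leaves the rate unchanged.

## 6 Appendix

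### 6.1 Preliminary results

The estimators are equivariant under invertible affine maps of $X$, so we may take $\Delta=I$. In the proofs of the upper bounds we assume $s\le1/2$, take $V$ to be a power of two, and replace $Y$ by $(1+Y)/3\in[1/3,2/3]$. These changes affect only constants. Given the responses, the errors of a sorted sample are independent standard normal vectors.

For a probability measure $\mu$ on $\mathbb R^q\times[1/3,2/3]$, define a density on $\mathbb R^q\times\{0,1\}$ by

$$g_{\mu,\Gamma}(x,b)=\int y^b(1-y)^{1-b}\phi_\Gamma(x-v)\,d\mu(v,y),\qquad g_\mu=g_{\mu,I}.$$

For any density $g$ on this space, put $f_g=g(\cdot,0)+g(\cdot,1)$ and $\eta_g=g(\cdot,1)/f_g$. If $\mu$ is the law of $(\nu(U),Y)$, then $\eta_{g_\mu}=\eta$ and $f_{g_\mu}$ is the density of $X$.

Let $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$. It is at most 2, jointly convex, and invariant under invertible linear maps of $x$. We use four further facts.

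**(P1)** $\int(\eta_g-\eta_{g'})^2f_g\le H^2(g,g')$.

To see this, let $a=(\sqrt{g(x,0)},\sqrt{g(x,1)})$ have polar angle $\theta$, and define $a'$ and $\theta'$ in the same way. Then $|\eta_g-\eta_{g'}|=|\sin^2\theta-\sin^2\theta'|\le|\sin(\theta-\theta')|$, and $\|a\|\,|\sin(\theta-\theta')|\le\|a-a'\|$.

**(P2)** If $\|E\|\le1/2$ and $\Gamma$ or $\Gamma^{-1}$ equals $I+E$, then $H^2(g_\mu,g_{\mu,\Gamma})\le C\|E\|_F^2$.

This follows from convexity and the Kullback–Leibler divergence between normal laws.

**(P3)** Let $e_v(x)=\phi(x-v)/\phi(x)$, and let $\|\cdot\|_\phi$ be the norm of $L^2(\phi)$. Then $\|e_v\|_\phi^2=e^{\|v\|^2}$. On any ball, the first two derivatives of $v\mapsto e_v$ have operator norms bounded in terms of the radius alone.

Indeed, they are $\dot e_v[a]=a^T(x-v)e_v$ and $\ddot e_v[a,a']=\{a^T(x-v)\,a'^T(x-v)-a^Ta'\}e_v$, and $e_v^2\phi$ is $e^{\|v\|^2}$ times the $\mathcal N(2v,I)$ density.

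**(P4)** If $v$ has mean zero and $\|v\|\le2$ under $\mu$, then for every density $g'$,

$$H^2(g_\mu,g')\le3e^2\sum_{b=0}^1\|(g_\mu-g')(\cdot,b)/\phi\|_\phi^2 .$$

This holds because $H^2\le\int(g_\mu-g')^2/g_\mu$, and Jensen's inequality gives $g_\mu(\cdot,b)\ge e^{-2}\phi/3$.

Call the $V$ slices of size $N/V$ of a sorted subsample its *cells*. A cell is *good* if its values of $U$ have range at most $2/V$. This range has a beta law with mean at most $1/V$ and variance at most $1/(NV)$. By Chebyshev's inequality,

$$\mathbb P(\text{a given cell is not good})\le V/N.\tag{8}$$

Write $\nu_i=\nu(U_{(i)})$ and $y_i=Y_{(i)}$. For a slice $k$, let $t_k$ and $r_k$ be the ranges of $U$ and $Y$, and let $D_k$ be the diameter of its points $\nu_i$. For a slice inside a good cell, applying A.4 on each half of its range gives

$$D_k\le2\min\{1,(Vt_k)^s\}.\tag{9}$$

**Proposition 7.** *Assume A.1, A.2 and A.4 with $s\ge1/4$ and $\Delta=I$. Let $\mu$ be the law of $(\nu(U),Y)$, and let $\mu_N$ be its empirical version. Then:*

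*(a) $\mathbb E H^2(g_\mu,g_{\mu_N})\le CV/N$.*

*(b) If $p+V\le N$, then $\mathbb E\|\widehat\Delta-I\|^2\le C(p+V)/N$.*

**Proof.** (a) Divide $[0,1]$ into $V$ equal intervals $I_j$. Let $f_j$ be the density of $X$ given $U\in I_j$, and let $c_j$ be its mean. Then $f_{g_\mu}\ge f_j/V$, and $f_j\ge e^{-1/2}\phi(\cdot-c_j)$ by Jensen's inequality. Therefore

$$\mathbb EH^2\le\frac6N\int\frac{\mathbb E\phi^2(x-\nu(U))}{f_{g_\mu}(x)}dx\le\frac6N\sum_{j=1}^V\int\frac{\mathbb E\{\phi^2(x-\nu(U))\mid U\in I_j\}}{f_j(x)}dx\le\frac{6e^{3/2}V}N .$$

(b) The differences in Step 1 equal $\sqrt2G_i+a_i$, where the $G_i$ are standard normal and $a_i=\nu_{2i}-\nu_{2i-1}$. With $t=V(U_{(2i)}-U_{(2i-1)})$, A.4 gives $\|a_i\|^4\le t+16t^4$. Also $\mathbb Et^k\le k!(V/N)^k$. Hence $\alpha=N^{-1}\sum\|a_i\|^2$ satisfies $\mathbb E\alpha^2\le CV/N$, and $\alpha$ bounds the norm of $N^{-1}\sum a_ia_i^T$.

The matrix with rows $a_i$ has rank at most $p$ and squared norm at most $N\alpha$. The bounds for Gaussian matrices in Vershynin (2018, Theorems 4.4.5 and 4.6.1) then give

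$$\mathbb E\Big\|N^{-1}\sum G_ia_i^T\Big\|^2\le\frac{Cp\,\mathbb E\alpha}N,\qquad\mathbb E\Big\|\frac2N\sum G_iG_i^T-I\Big\|^2\le\frac{Cp}N .$$

Adding the three contributions proves (b). ∎

### 6.2 Proof of Theorem 1

#### 6.2.1 Upper bounds

The risk is at most 1, so we may assume that the claimed rate is below a small constant. The sample size conditions of Propositions 5–7 then hold. By Proposition 7(b), the event $\|\widehat\Delta-I\|>1/16$ contributes at most $C(p+V)/N$.

Off this event, condition on the first two subsamples. The pair $(\widehat\beta X,Y)$ satisfies A.1, A.2 and A.4, because linear maps do not increase Mahalanobis distances. Its error covariance $\Gamma=\widehat\beta\widehat\beta^T$ satisfies $\|\Gamma-I\|\le2\|\widehat\Delta-I\|$. By Propositions 6 and 7(b), the risk for estimating $\xi_{\widehat\beta}$ is at most

$$C\{qV+(q\wedge V)(p+V)\}/N .$$

For the unreduced estimator, $q=p$ and $\xi_{\widehat\beta}(\widehat\beta x)=\eta(x)$. The bound is then at most $CpV/N$, which gives (5) when $d\ge V$. When $d<V$ we have $q=d$, and adding the bound of Proposition 5 gives (5). For (6), apply the unreduced estimator to $(\beta_0X,Y)$. ∎

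#### 6.2.2 Proof of Proposition 5

As above, we may condition on the first subsample and assume $\rho=\|\widehat\Delta-I\|\le1/16$. Put $S=\widehat\Delta^{-1/2}$. Let $\widehat P$ be the projection onto the chosen $d$ leading eigenvectors of $S\widehat MS$. The rows of $\widehat\beta$ span the range of $S\widehat P$.

**The part of the curve missed by Step 2.** Let $\Pi_\ell$ be the orthogonal projection in $\mathbb R^N$ that averages within the $V2^\ell$ slices of level $\ell$. Let $\Pi$ be the projection onto constants, and put $A=\sum_\ell w_\ell(\Pi_\ell-\Pi)$. Since $\sum_{k\ge\ell}w_k\le4w_\ell$,

$$\|A\|\le4,\qquad\|A\|_F^2\le16\sum_\ell V2^\ell w_\ell^2\le CV,\qquad\operatorname{tr}A\le C\sqrt{NV}.\tag{10}$$

Let $\Theta$ have rows $\nu_i-\bar\nu$, where $\bar\nu$ is the mean of the $\nu_i$. Its rank is at most $d$. Let $G$ be the $N\times p$ matrix of errors. Then $\widehat M=(\Theta+G)^TA(\Theta+G)/N$. Define

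$$Z=N^{-1/2}A^{1/2}\Theta S,\qquad\Xi=N^{-1/2}A^{1/2}GS,\qquad E=N^{-1}S\{G^TAG-(\operatorname{tr}A)\widehat\Delta\}S .$$

With this notation,

$$S\widehat MS=Z^TZ+Z^T\Xi+\Xi^TZ+E+N^{-1}(\operatorname{tr}A)I .$$

Choose an orthogonal projection $P$ of rank $d$ with $ZP=Z$. Let $O$ be the projection onto the column space of $A^{1/2}\Theta$. We have $\operatorname{tr}\{(\widehat P-P)S\widehat MS\}\ge0$, $\operatorname{tr}(\widehat P-P)=0$ and $Z(\widehat P-P)=-Z(I-\widehat P)$. It follows that

$$\|Z(I-\widehat P)\|_F^2\le2\|Z(I-\widehat P)\|_F\|O\Xi\|_F+2d\|E\|,$$

and so $\|Z(I-\widehat P)\|_F^2\le4\|O\Xi\|_F^2+4d\|E\|$.

The projection $O$ depends only on the responses, so $\mathbb E\|O\Xi\|_F^2\le Cpd/N$. For a unit vector $v$, the variable $v^TG^TAGv-\operatorname{tr}A$ is a centred weighted sum of independent $\chi_1^2$ variables. Its absolute value exceeds $C(\|A\|_F\sqrt t+\|A\|t)$ with probability at most $2e^{-t}$. A union bound over a $1/4$-net of $9^p$ points, together with (10), gives

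$$\mathbb E\|G^TAG-(\operatorname{tr}A)I\|\le C(\sqrt{pV}+p).$$

Replacing $I$ by $\widehat\Delta$ adds at most $\rho\operatorname{tr}A\le CN\rho\sqrt{V/N}\le C(N\rho^2+V)$. Hence

$$\mathbb E\|Z(I-\widehat P)\|_F^2\le Cd\{(p+V)/N+\rho^2\}.\tag{11}$$

**Removing that part changes the mixture little.** Put $Q=S^{-1}(I-\widehat P)S$, so that $\|Q\|\le2$, and let $\delta_i=Q(\nu_i-\bar\nu)$. Let $\mu'$ be the uniform measure on the points $(\nu_i-\delta_i,y_i)$.

Fix a good cell. Let $H_j$ be the Hellinger distance between the mixtures built from the points $(\nu_i,y_i)$ and $(\nu_i-\delta_i,y_i)$ of this cell. Let $a_\ell^2$ be the mean of $\|(\Pi_\ell\delta)_i\|^2$ over the cell. We claim that

$$H_j^2\le C\sum_\ell w_\ell a_\ell^2 .\tag{12}$$

This is clear if $a_0>1$. Otherwise $\|\delta_i\|\le5$ throughout the cell. Translate so that the $\nu_i$ of the cell have mean zero. By (P4) it suffices to bound the norm of

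$$\operatorname{ave}_i\,y_i(e_{\nu_i}-e_{\nu_i-\delta_i})=\int_0^1\operatorname{ave}_i\,T_i(t)[\delta_i]\,dt,\qquad T_i(t)=y_i\dot e_{\nu_i-t\delta_i},$$

and of the same expression with $1-y_i$ in place of $y_i$. The averages are over the cell. By (P3),

$$\|T_i(t)\|\le C,\qquad\|T_i(t)-T_{i'}(t)\|\le C(\|\nu_i-\nu_{i'}\|+|y_i-y_{i'}|).$$

The finest slices are single points, so $\delta=\Pi_0\delta+\sum_{\ell\ge1}(\Pi_\ell-\Pi_{\ell-1})\delta$. The first term contributes at most $Ca_0$. The term of index $\ell$ sums to zero on each slice of level $\ell-1$. On each such slice we may therefore subtract from $T_i(t)$ its value at the first point. By the Cauchy–Schwarz inequality, this term contributes at most

$$Ca_\ell\{\operatorname{ave}_k(D_k^2+r_k^2)\}^{1/2}\le C2^{-s\ell}a_\ell .$$

The last average is over the $2^{\ell-1}$ slices of the cell. We used (9), $\sum Vt_k\le2$, $\sum r_k\le1$ and the concavity of $t^{2s}$. Finally,

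$$\Big(\sum_\ell2^{-s\ell}a_\ell\Big)^2\le\sum_\ell(\ell+1)2^{-(2s-1/2)\ell}\sum_\ell w_\ell a_\ell^2 ,$$

and the first sum on the right is bounded because $s>1/4$. This proves (12).

Since $\Pi\delta=0$, the average of $\sum_\ell w_\ell a_\ell^2$ over all cells equals $\|Z(I-\widehat P)S^{-1}\|_F^2$. Convexity, (8), (11) and (12) give

$$\mathbb EH^2(g_{\mu_N},g_{\mu'})\le Cd\{(p+V)/N+\rho^2\}.\tag{13}$$

**A nearby model in which $\widehat\beta X$ is sufficient.** The points $\nu_i-\delta_i$ lie in $\bar\nu+\operatorname{span}(\widehat\Delta\widehat\beta^T)$. Let $R$ be the orthogonal projection onto $\operatorname{span}(\widehat\beta^T)$, and put

$$\Delta'=\widehat\Delta-(I-R)(\widehat\Delta-I)(I-R).$$

Then $\Delta'\widehat\beta^T=\widehat\Delta\widehat\beta^T$, so the regression function of $g_{\mu',\Delta'}$ depends only on $\widehat\beta x$. Moreover, $\Delta'-I$ has rank at most $2d$ and norm at most $2\rho$. By (P2), $H^2(g_{\mu'},g_{\mu',\Delta'})\le Cd\rho^2$.

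The function $\xi_{\widehat\beta}(\widehat\beta x)$ is the best approximation of $\eta$ in $L^2(P_X)$ by a function of $\widehat\beta x$. By (P1), the integral in Proposition 5 is therefore at most $H^2(g_\mu,g_{\mu',\Delta'})$. The triangle inequality, (13) and Proposition 7 complete the proof. ∎

#### 6.2.3 Proof of Proposition 6

Put $\tau=1/m$, so that $q\tau\le1/2$. Each slice of size $m$ lies inside a cell. Let $\widehat\mu$ be the uniform measure on the points $(\bar W_k,\bar Y_k)$.

**The correct covariance.** We first show that

$$\mathbb EH^2(g_{\mu_N,\Gamma},g_{\widehat\mu,(1-\tau)\Gamma})\le CqV/N.\tag{14}$$

By linear invariance, take $\Gamma=I$ in this part. Condition on the responses and use convexity over the cells. By (8), the cells that are not good contribute at most $2V/N$. In a good cell, translate so that the $\nu_i$ have mean zero and apply (P4). We treat $b=1$, the case $b=0$ being identical.

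Let $\bar\nu_k$ be the mean of the $\nu_i$ in slice $k$. The functions $\psi_k=\phi_{(1-\tau)I}(\cdot-\bar W_k)/\phi$ are independent, and $\mathbb E\psi_k=e_{\bar\nu_k}$ by (3). Two Gaussian integrations give

$$\|\psi_k\|_\phi^2=(1-\tau^2)^{-q/2}e^{\|\bar W_k\|^2/(1+\tau)},\qquad\mathbb E\|\psi_k\|_\phi^2=(1-\tau)^{-q}e^{\|\bar\nu_k\|^2/(1-\tau)} .$$

Since $\|\bar\nu_k\|\le2$, it follows that $\mathbb E\|\psi_k-e_{\bar\nu_k}\|_\phi^2\le Cq\tau$. The cell contains $N/(Vm)$ slices, so the variance of the average of the $\bar Y_k\psi_k$ is at most $CqV/N$.

The bias of slice $k$ is, up to sign,

$$\operatorname{ave}_i\,(y_i-\bar Y_k)(e_{\nu_i}-e_{\bar\nu_k})+\bar Y_k\operatorname{ave}_i\,(e_{\nu_i}-e_{\bar\nu_k}).$$

The linear Taylor term of the second average vanishes. By (P3), the bias has norm at most $C(r_kD_k+D_k^2)$. By (9) and $s\ge1/4$, its squared norm is at most $C(r_k+Vt_k)$. Over the whole subsample, $\sum r_k\le1$ and $\sum t_k\le1$. The total contribution of the biases is thus at most $CV/K\le CqV/N$, which proves (14).

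**The working covariance.** Apply the map $\{(1-\tau)\Gamma\}^{-1/2}$ to the predictors, and let $v_k$ be the image of $\bar W_k$. The second density in (14) becomes an equally weighted mixture $g_*$ with centres $v_k$ and covariance $I$. The weights of the estimator become proportional to $\exp(v_k^T\Gamma x-v_k^T\Gamma v_k/2)$. We construct a density close to $g_*$ whose regression function is exactly the estimator.

If $q\le V$, let $R=I$. If $q>V$, let $R$ be the orthogonal projection onto the span of the images of the $V$ cell means of the $\nu_i$. In the second case we may assume that all cells are good, since this fails with probability at most $V^2/N\le qV/N$. In both cases $R$ has rank at most $q\wedge V$, and $z_k=(I-R)v_k$ satisfies

$$\|z_k\|^2\le16+2\|G_k\|^2/q,\tag{15}$$

where $G_k\sim\mathcal N(0,I_q)$ is the standardized mean error of slice $k$.

Put $E_2=(I-R)(\Gamma-I)(I-R)$ and $\Gamma_1=\Gamma-E_2$. Then $\Gamma_1-I$ has rank at most $2(q\wedge V)$ and norm at most $2\rho$. Let $\widehat g$ be the mixture with covariance $\Gamma_1^{-1}$, responses $\bar Y_k$, centres

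$$v_k'=\Gamma_1^{-1}\Gamma v_k=v_k+\Gamma_1^{-1}E_2z_k,$$

and weights proportional to $e^{\gamma_k}$, where

$$\gamma_k=\tfrac12(v_k'^T\Gamma_1v_k'-v_k^T\Gamma v_k)=\tfrac12z_k^T(E_2+E_2\Gamma_1^{-1}E_2)z_k .$$

Its posterior weights are proportional to $\exp(v_k^T\Gamma x-v_k^T\Gamma v_k/2)$, so $\eta_{\widehat g}$ is the estimator. Note that $|\gamma_k|\le\rho\|z_k\|^2$.

Pass from $g_*$ to $\widehat g$ by changing the covariance, then the centres, then the weights. The three squared Hellinger distances are at most

$$C(q\wedge V)\rho^2,\qquad C\rho^2\operatorname{ave}_k\|z_k\|^2,\qquad4\operatorname{ave}_k(e^{\gamma_k/2}-1)^2\le\rho^2\operatorname{ave}_k\|z_k\|^4e^{\rho\|z_k\|^2}.$$

The third bound uses that normalizing a vector at most doubles its distance to a given unit vector. By (15), $\rho\le1/8$ and Jensen's inequality over the coordinates of $G_k$, the two averages in $z_k$ have bounded expectations. Thus $\mathbb EH^2(g_*,\widehat g)\le C(q\wedge V)\rho^2$. Combining this with (14), Proposition 7(a) and (P1) proves the result. ∎

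#### 6.2.4 Lower bounds

We use curves that traverse a path twice and are perturbed on the first pass only. Take $\Delta=I$ and $Y=(1-\vartheta)1_{\{U>1/2\}}+\vartheta U$ with $0<\vartheta<1$. Given functions $\gamma$ and $a$ on $[0,1/2]$ with $\|a\|\le1$ and $a(1/2)=0$, put

$$\nu(u)=\gamma(u)+a(u)\ \ (u\le1/2),\qquad\nu(u)=\gamma(1-u)\ \ (u>1/2).$$

Let $f_a$ be the density of $X$ given $U\le1/2$. The density given $U>1/2$ is $f_0$.

**Proposition 8.** *Fix $\gamma$. For each $\omega\in\{0,1\}^M$, let $a_\omega$ be a possibly random perturbation that gives a distribution in the class. Let $\bar f_\omega=\mathbb Ef_{a_\omega}$. Let $P_\omega$ be the law of $(X_i,U_i)_{i\le n}$, averaged over $a_\omega$, and let $d_H$ be the Hamming distance. Suppose that*

*(i) $\mathrm{KL}(P_\omega,P_{\omega'})\le1/2$ whenever $d_H(\omega,\omega')=1$;*

*(ii) $\|\bar f_\omega-\bar f_{\omega'}\|_1\ge\zeta\,d_H(\omega,\omega')/M$ for all $\omega,\omega'$;*

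*(iii) $\mathbb E\int(f_{a_\omega}-\bar f_\omega)^2/f_0\le\kappa^2$ for all $\omega$.*

*Then $\sqrt{2\mathcal R_n}\ge c\zeta-\kappa$ for an absolute constant $c>0$. If all the curves share a true reduction, the same holds for $\mathcal R_n^0$.*

**Proof.** Observing $Y$ is equivalent to observing $U$. The function $\eta$ is uniformly within $\vartheta$ of $1/(1+f_a/f_0)$, and the density of $X$ is at least $f_0/2$. Let $\|\cdot\|_0$ be the norm of $L^2(f_0)$. Put $r_\omega=\bar f_\omega/f_0$ and $\pi_\omega=1/(1+r_\omega)$.

The function $(x,y)\mapsto x^4/y^3$ is convex and $\int\phi^4(\cdot-a)/\phi^3=e^{6\|a\|^2}$. Hence $\int r_\omega^4f_0\le e^6$. By the Cauchy–Schwarz inequality,

$$\|\bar f_\omega-\bar f_{\omega'}\|_1=\int|\pi_\omega-\pi_{\omega'}|(1+r_\omega)(1+r_{\omega'})f_0\le C\|\pi_\omega-\pi_{\omega'}\|_0 .$$

Given an estimator $\widehat\eta$, let $\widehat\omega$ minimize $\|\widehat\eta-\pi_\omega\|_0$. By (ii), $\|\widehat\eta-\pi_\omega\|_0\ge c\zeta\,d_H(\widehat\omega,\omega)/M$. By (i), Pinsker's inequality and Assouad's lemma (Tsybakov, 2009, Theorem 2.12), $\mathbb Ed_H(\widehat\omega,\omega)\ge M/4$ for some $\omega$.

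The map $r\mapsto1/(1+r)$ is 1-Lipschitz on $[0,\infty)$. By (iii), $(\mathbb E\|\eta-\pi_\omega\|_0^2)^{1/2}\le\kappa+\vartheta$. Apply Minkowski's inequality and let $\vartheta\to0$. ∎

Let $b(t)=\max\{0,\min(t,1-t)\}$, and let $\mathbf e$ be the first coordinate vector. Let $L\ge8$ be an absolute constant, fixed below. Choose integers $1\le q\le p$ and

$$1\le J\le J_*=\max\{1,\lfloor V/(4L)\rfloor\}.$$

Put $\gamma(u)=2JLu\,\mathbf e$ if $J\ge2$, and $\gamma=0$ if $J=1$. For $\omega=(\omega_0,\dots,\omega_{J-1})\in(\{0,1\}^q)^J$, place $a_j=\alpha\omega_j$ in the first $q$ coordinates and define

$$a_\omega(u)=\sum_{j=0}^{J-1}a_j\,b(2JLu-jL),\qquad\alpha^2=\min\Big\{\frac Jn,\frac1{4L^2q}\Big\}.$$

Then $\|a_j\|\le1/(2L)$ and the curve is $V$-Lipschitz, so A.4 holds. Its differences span a space of dimension at most $\min(q,J+1)$, and at most 1 if $J=1$. Neighbouring hypotheses have divergence at most $n\alpha^2/(2J)\le1/2$, so (i) holds. Condition (iii) holds with $\kappa=0$.

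For (ii), write $f_{a_\omega}-f_{a_{\omega'}}=(JL)^{-1}\sum_jh_j$, where

$$h_j(x)=\int_0^1\{\phi(x-c_j(t)-a_jb(t))-\phi(x-c_j(t)-a_j'b(t))\}\,dt .$$

Here $c_j(t)=(jL+t)\mathbf e$ if $J\ge2$, and $c_0=0$ if $J=1$. Let $v$ be the unit vector in the direction of $a_j-a_j'$, and let $\Phi$ be the standard normal distribution function. The integral of $\Phi\{v^T(x-jL\mathbf e)\}$ against $\phi(x-y)$ equals $\Phi\{v^T(y-jL\mathbf e)/\sqrt2\}$. Its slope in the direction $v$ is bounded below on $\|y-jL\mathbf e\|\le2$. Hence

$$\|h_j\|_1\ge c_1\|a_j-a_j'\|$$

for an absolute constant $c_1$ that does not depend on $L$.

The slabs $S_j=\{|x_1-jL|<L/2\}$ are disjoint. Differentiating $\phi$ along $v$ and using the Cauchy–Schwarz inequality gives

$$\int_{S_j^c}|h_j|\le\|a_j-a_j'\|\{2\Phi(2-L/2)\}^{1/2}.$$

Fix $L$ so that the last factor is at most $c_1/4$. Then

$$\Big\|\sum_jh_j\Big\|_1\ge\sum_j\Big(\|h_j\|_1-2\int_{S_j^c}|h_j|\Big)\ge\frac{c_1}2\sum_j\|a_j-a_j'\|\ge\frac{c_1\alpha}{2\sqrt q}\,d_H(\omega,\omega').$$

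So (ii) holds with $M=qJ$ and $\zeta=c\alpha\sqrt q$. Proposition 8 gives the lower bound $c\min\{1,qJ/n\}$.

Take first $(q,J)=(d,J_*)$. All the curves then lie in the same $d$-dimensional space, which gives (6). Next take $q=p$ and $J=\max\{1,(d-1)\wedge J_*\}$. This gives $\mathcal R_n\ge c\min\{1,p(d\wedge V)/n\}$. Since $\mathcal R_n\ge\mathcal R_n^0$, the lower bound in (5) follows. ∎

### 6.3 Proof of Corollary 2

On half of the data compute the estimators of Theorem 1 with inputs $(2^i\wedge p,\,2^j)$, for $0\le i\le\lceil\log_2p\rceil$ and $0\le j\le\lceil\log_2n\rceil$. Give them prior weights $\pi_{ij}$ proportional to $2^{-i-j}$. On the other half run the exponentially weighted average forecaster with learning rate $1/2$, and average its successive prediction functions.

The function $t\mapsto e^{-(y-t)^2/2}$ is concave on $[0,1]$ for $y\in[0,1]$. The cumulative squared loss of the forecaster therefore exceeds that of candidate $(i,j)$ by at most $2\log(1/\pi_{ij})$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Taking expectations and using Jensen's inequality, the risk of the average exceeds that of the candidate by at most $C(1+i+j)/n$.

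We may assume $V\le n$. Choose $i=\lceil\log_2d\rceil$ and $j=\lceil\log_2V\rceil$. This candidate attains (5), and $1+i+j\le C(p+V)$. ∎

### 6.4 Proof of Theorem 3

It suffices to take $p=d$ and $V=1$, since extra coordinates of pure noise carry no information. We apply Proposition 8 with $\gamma=0$, so that $f_0=\phi$.

Index $\omega$ by the $M=\binom dk$ subsets $S\subset\{1,\dots,d\}$ of size $k$, and write $x^S=\prod_{i\in S}x_i$. Put $\delta=(2n)^{-s}/\sqrt d$ and $\alpha=\epsilon_k\delta^{-k}n^{-1/2}$, for a small constant $\epsilon_k$. Since $sk<1/2$, we have $\alpha M\le1/2$ for large $n$. Draw $\xi_0,\dots,\xi_{n-1}$ independently from $\{-1,1\}^d$ with probabilities $2^{-d}(1+\alpha\sum_S\omega_S\xi^S)$, and set

$$a_\omega(u)=\delta\sum_{j=0}^{n-1}\xi_j\,b(2nu-j).$$

Then $\|\nu(u)-\nu(u')\|\le\delta\sqrt d\min\{1,2n|u-u'|\}\le|u-u'|^s$, so A.4 holds.

**Condition (i).** Condition on the $U_i$, and let $N_j$ be the number of them in the support of bump $j$. These observations have a sufficient statistic with law $\mathcal N(\lambda\xi_j,I_d)$ given $\xi_j$, where $\lambda^2\le\delta^2N_j$. Relative to the case of a uniform $\xi_j$, its density is

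$$1+\alpha\sum_S\omega_S\prod_{i\in S}\tanh(\lambda z_i)\ge\tfrac12 .$$

In the uniform case the $z_i$ are independent, and $\mathbb E\tanh^2(\lambda z_i)\le\min\{1,\lambda^2(1+\lambda^2)\}\le2\lambda^2$. The $\chi^2$ divergence between neighbouring hypotheses is thus at most $2\alpha^2(2\delta^2N_j)^k$ for bump $j$. The $N_j$ are binomial with mean $1/2$. Summing over $j$ gives $\mathrm{KL}\le C_kn\alpha^2\delta^{2k}=C_k\epsilon_k^2$, which is at most $1/2$ for small $\epsilon_k$.

**Condition (ii).** For uniform $\xi$,

$$\mathbb E\{\xi^Se_{\lambda\xi}(x)\}=e^{-d\lambda^2/2}\prod_{i\in S}\sinh(\lambda x_i)\prod_{i\notin S}\cosh(\lambda x_i).$$

As $\lambda\to0$, this equals $\lambda^k\{x^S+o(1)\}$ in $L^1(\phi)$. With $\Psi(x)=\sum_S(\omega_S-\omega_S')x^S$, it follows that

$$\|\bar f_\omega-\bar f_{\omega'}\|_1=\alpha\delta^k\Big\{\|\Psi\|_{L^1(\phi)}\int_0^1b^k+o(1)\Big\}.$$

Gaussian hypercontractivity gives $\|\Psi\|_4\le3^{k/2}\|\Psi\|_2$ (Janson, 1997, Theorem 5.10). By Hölder's inequality,

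$$\|\Psi\|_1\ge3^{-k}\|\Psi\|_2=3^{-k}d_H(\omega,\omega')^{1/2}\ge3^{-k}d_H(\omega,\omega')/\sqrt M .$$

So (ii) holds for large $n$ with $\zeta=c_k'\sqrt{M/n}$.

**Condition (iii).** The function $f_{a_\omega}/\phi$ is an average of $n$ independent terms. Each is at squared distance at most $e^{d\delta^2}-1$ from the constant 1 in $L^2(\phi)$. Hence $\kappa^2=o(1/n)$, and Proposition 8 gives the result. ∎

### 6.5 Proof of Theorem 4

Take $\Delta=I$ and put $\tau=1/m$. Let $\Omega_n=K^{-1}\sum_k(D_k^2+r_k^2)$. For every $\epsilon>0$, both $\max|Y_i|$ and $\max|T(U_i)|$ are $O_P(n^\epsilon)$. The ranges of $Y$ and of $T(U)$ over the slices sum to at most their total ranges. By B.2 and the concavity of $t^{2s}$, we get $\Omega_n=O_P(n^{-2s+\epsilon})$ for every $\epsilon>0$. Since $s>1/4$,

$$(1+\max Y_i^2)\,\Omega_n=o_P(n^{-1/2}).\tag{16}$$

**The covariance estimator.** In $\widetilde\Delta$, the part due to the curve is $O(\Omega_n)$ and the cross term is $O_P(\sqrt{\Omega_n/n})$. The part due to the errors, minus $I$, is

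$$(n-K)^{-1}\Big\{\sum_i(\varepsilon_i\varepsilon_i^T-I)-\sum_k(m\bar\varepsilon_k\bar\varepsilon_k^T-I)\Big\}.$$

The second sum is $O_P(\sqrt K)=o_P(\sqrt n)$. Therefore

$$\widetilde\Delta-I=n^{-1}\sum_i(\varepsilon_i\varepsilon_i^T-I)+o_P(n^{-1/2}).\tag{17}$$

**Slice averages.** Let $k(i)$ be the slice of observation $i$. Then

$$n^{-1}\sum_i\{\|\bar X_{k(i)}-\nu(U_i)\|^2+(\bar Y_{k(i)}-Y_i)^2\}=O_P(\Omega_n+\tau)=o_P(1).$$

The product of $\phi$ with a polynomial is bounded and Lipschitz. Slice averages of such functions, multiplied by polynomials of degree at most two in $\bar Y_k$, therefore converge to the corresponding expectations. This remains true when $\widetilde\Delta$ replaces $I$, or when the factor $1-\tau$ is included. In particular,

$$\widetilde f=K^{-1}\sum_k\phi_{(1-\tau)\widetilde\Delta}(x_0-\bar X_k)\xrightarrow{P}f=\mathbb E\phi(z).$$

Once $\widetilde\eta(x_0)$ is shown to be consistent, the same argument gives $\widetilde\sigma^2\to\sigma^2$.

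**The numerator.** Write $\widetilde\eta(x_0)-\eta(x_0)=A_n(\widetilde\Delta)/\widetilde f$, where

$$A_n(\Gamma)=K^{-1}\sum_k\{\bar Y_k-\eta(x_0)\}\phi_{(1-\tau)\Gamma}(x_0-\bar X_k).$$

Let $\bar z_k$ be the slice mean of the $z_i=x_0-\nu(U_i)$. By (3) and Taylor's formula,

$$\phi_{(1-\tau)I}(\bar z_k-\bar\varepsilon_k)=\phi(\bar z_k)+\phi(\bar z_k)\bar z_k^T\bar\varepsilon_k+\varrho_k .$$

Given the responses, the $\varrho_k$ are independent and centred, with variances $O(\tau^2)$ uniformly in $k$. Their contribution to $A_n(I)$ is $O_P\{(nm)^{-1/2}\}$.

A second-order expansion within slices shows that the first term contributes $fn^{-1}\sum w_i+O\{(1+\max|Y_i|)\Omega_n\}$. The second term contributes $fn^{-1}\sum w_iz_i^T\varepsilon_i$, plus an error with conditional mean zero and conditional variance $O\{(1+\max Y_i^2)\Omega_n/n\}$. By (16),

$$A_n(I)=fn^{-1}\sum_iw_i(1+z_i^T\varepsilon_i)+o_P(n^{-1/2}).\tag{18}$$

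The gradient of $A_n$ at $I$ converges in probability to $\frac f2\mathbb E\{w(zz^T-I)\}=\frac f2B$, where $B=\mathbb E(wzz^T)$, because $\mathbb Ew=0$. Its second derivatives are $O_P(1)$ near $I$. Combining (17) and (18),

$$\sqrt n\{\widetilde\eta(x_0)-\eta(x_0)\}=\frac1{\sqrt n}\sum_i\Big\{w_i+w_iz_i^T\varepsilon_i+\tfrac12(\varepsilon_i^TB\varepsilon_i-\operatorname{tr}B)\Big\}+o_P(1).$$

The three terms in braces are centred and uncorrelated. Their variances are $\mathbb Ew^2$, $\mathbb E(w^2\|z\|^2)$ and $\|B\|_F^2/2$, and the first is positive because $Y$ is not constant. The central limit theorem completes the proof. ∎
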